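# Minimal-Optimal Feature Selection for Uniformly Positive Discrete Data Reduces to Noisy XOR after Label-Free Preprocessing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational cost, with samples counted, of finding the features used by the Bayes classifier (MINIMAL-OPTIMAL) and of finding all features relevant to the target (ALL-RELEVANT). The features are discrete, and each value has probability at least $\delta$ given the other features. Their dependence is otherwise arbitrary and unknown.

We prove that MINIMAL-OPTIMAL, with at most $k$ optimal features and a known lower bound on the risk gap, reduces to the noisy XOR problem of order $k$ on independent uniform bits. The reduction holds for every target after a label-free preprocessing, which outputs a small program but may take exponential time. Preprocessing is unnecessary if the target is drawn from a known prior, or if the XOR algorithm can certify that random data contain no signal. The first two forms have converses. In particular, for fixed $\delta$ and up to a polynomial in program size, no such distribution is harder than the uniform one.

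For ALL-RELEVANT with binary features and conditioning sets of size at most $k$, positivity gives no help. With or without it, the problem is polynomially equivalent to distribution-free agnostic learning of classifiers on $k$ features.

**Keywords:** learning theory, relevance, classification, parity with noise, average-case complexity

## 1. Introduction

Feature selection asks which of $n$ measured variables matter for a class label. Nilsson et al. (2007) separated two readings of this question, MINIMAL-OPTIMAL and ALL-RELEVANT. They observed that measurement noise makes data distributions strictly positive. For such distributions they showed that $n+1$ risk estimates solve the first problem, and they argued that the second remains intractable. Their analysis is asymptotic, however, and each risk estimate may need exponentially many examples. It leaves open what positivity buys once examples are counted.

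One obstacle is well known. In the *noisy XOR problem*, the features are independent uniform bits and the label is a noisy product of $k$ of them. No distribution is more positive than this one, yet we know of no algorithm polynomial in $n$ and $2^k$. For uniform features, Feldman et al. (2009) showed that this is the only obstacle. For dependent features one would expect many others. A positive distribution has exponentially many parameters, cannot in general be estimated, and need not have any small sampler.

In this paper we consider discrete features whose conditional probabilities are bounded below, and targets with at most $k$ optimal features and a known risk gap. We reduce MINIMAL-OPTIMAL to noisy XOR on uniform bits, with the same $k$, in three settings:

* for every target, after a possibly slow preprocessing of unlabeled data;
* without preprocessing, for a target drawn from a known prior;
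* without preprocessing and for every target, given an XOR algorithm that certifies the absence of signal in random data.

Only the Bayes classifier has to depend on few features. The posterior may depend on all of them. The first two reductions have converses, so in those settings selection is polynomial if and only if noisy XOR is. These results are reductions, and we claim no unconditional polynomial algorithm.

The proof starts from the fact that reweighting the feature distribution leaves the Bayes classifier unchanged. Positivity provides bounded weights that turn the features into uniform bits. These weights cannot be estimated, but we only need weights that the XOR algorithm cannot distinguish from the true ones. Each failure of that algorithm shows how to improve them.

The second problem behaves differently. For binary features and conditioning sets of size at most $k$, we prove that ALL-RELEVANT on positive distributions is as hard as on arbitrary ones, and we identify the learning problem to which it is equivalent.

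## 2. Preliminaries

Examples are independent copies of $(X,Y)$, where $X\in\{1,\dots,q\}^n$, $q\ge2$ and $Y\in\{-1,+1\}$. We write $f(x)$ for the feature distribution and $p^*(x)=P(Y=1|x)$ for the posterior. The set of all features but $X_i$ is $R_i$, and $X_{<i}=(X_1,\dots,X_{i-1})$. Binary features are coded as $\pm1$.

A program has *size* $T$ if its running time and its description, constants included, are at most $T$. We ignore logarithmic factors.

All estimates are averages over fresh examples. By Hoeffding's inequality and a union bound, the estimates and random searches of a run all succeed with probability $1-\beta$, at a cost logarithmic in $1/\beta$. We argue on this event, and a run that exceeds its time bound is cut off.

### 2.1 Distribution Classes

**Definition 1** *The distribution $f(x)$ is $\delta$-positive if $P(X_i=a|R_i)\ge\delta$ for all $i$ and $a$.*

We take $1/\delta$ to be an integer. Necessarily $\delta\le1/q\le1/2$. By averaging, the same bound holds given any subset of $R_i$, so $X$ is a source in the sense of Santha and Vazirani (1986). Any distribution becomes $\delta$-positive if each feature is independently replaced by a uniform value with probability $q\delta$.

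### 2.2 Classifiers, Risk and Optimality

The risk of a classifier is $R(g)=P(g(X)\ne Y)$, and the Bayes risk is $R^*$. If $p^*$ never equals $1/2$, the Bayes classifier $g^*$ is unique. We let $S^*$ be the set of features on which it depends.

**Definition 2** *Let $k\ge1$ and $0<\eta\le1$. A posterior $p^*$ is a $(k,\eta)$-target for $f(x)$ if it never equals $1/2$, if $|S^*|\le k$, and if every classifier that ignores some feature of $S^*$ has risk at least $R^*+\eta$. The* MINIMAL-OPTIMAL *problem is to find $S^*$ from examples, given $k$, $\eta$ and $\delta$.*

The risk gap $\eta$ is the one used in Theorem 11 of Nilsson et al. (2007).

### 2.3 Feature Relevance Measures

We use the notion of relevance of Kohavi and John (1997), together with a measure of its magnitude.

**Definition 3** *A feature $X_i$ is relevant if $Y\not\perp X_i|S$ for some $S\subseteq R_i$. The set of relevant features is $S^A$. The strength of $X_i$ at order $k$ is*
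$$r_k(i)=\max_{S\subseteq R_i,\ |S|\le k}E\big|P(Y=1|S,X_i)-P(Y=1|S)\big|.$$

### 2.4 The Noisy XOR Problem

A *row* is a pair $(u,v)\in\{\pm1\}^N\times\{\pm1\}$, and a *table* is a list of $m$ rows. For a set $A$ of columns, put $\chi_A(u)=\prod_{j\in A}u_j$. The *correlation* of $A$ is the mean of $v\chi_A(u)$, under a distribution or over a table.

A *test* is a randomized program that accepts or rejects a table. Its *advantage* between two row distributions is the absolute difference of its acceptance probabilities on tables of independent rows drawn from each.

**Definition 4** *Fix parameters $(N,k,\rho)$. All sets $A$ below have at most $k$ elements.*

1. *A solver returns $A$ with probability at least $1/2$ whenever its rows are independent, $U$ is uniform and $E[V|U]=\rho\chi_A(U)$.*
2. *A detector is a test that accepts a uniform table with probability at least $1/2$. It accepts with probability at most $1/16$ whenever the rows are independent and identically distributed, $U$ is uniform, and some $A$ has absolute correlation at least $\rho$.*
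3. *A certifier is a test with $m\ge8/\rho^2$ rows that accepts a uniform table with probability at least $1/2$. It accepts with probability at most $1/16$ every fixed table in which some $A$ has absolute correlation at least $\rho$.*

Solving is the standard problem of learning sparse parities with noise, and certifying is its refutation version. Detectors are an intermediate tool: every solver yields one (Lemma 18, Appendix A).

## 3. The Minimal-Optimal Problem

In this section, "poly" denotes a polynomial of absolute degree in $n$, $q$, $m$, $1/\rho$ and $\log(1/\beta)$. A *sampler* for a prior on targets draws a target and supplies its set $S^*$, together with a routine for drawing $Y$ given $x$. Each call to the sampler or the routine counts as one step.

**Theorem 5** *Let $f(x)$ be an unknown $\delta$-positive distribution. Put $N=nq$ and $\rho=\eta\delta^{4k}/32$.*

*(a) Suppose a solver for $(N,k,\rho)$ has size $T$ and uses $m$ rows. Then a preprocessing step, which may take exponential time, reads $T\cdot\mathrm{poly}$ unlabeled examples and outputs a program of size $T\cdot\mathrm{poly}$. With probability at least $1-\beta$, this program has the following property: for every $(k,\eta)$-target, it finds $S^*$ from labeled examples with probability at least $1-\beta$.*

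*(b) Suppose we have such a solver and a sampler for a prior on $(k,\eta)$-targets, and that the true target is drawn from this prior. Then $S^*$ can be found without preprocessing in time $T\cdot\mathrm{poly}\cdot\beta^{-O(1)}$, with probability at least $1-\beta$ over the target and the run.*

*(c) Suppose a certifier for $(N,k,\rho)$ has size $T$ and uses $m$ rows. Then for every $(k,\eta)$-target, $S^*$ can be found without preprocessing in time $T\cdot\mathrm{poly}$, with probability at least $1-\beta$.*

The proof occupies Sections 3.2 to 3.4. Note that $T$ enters linearly. For fixed $\delta$, an XOR algorithm with polynomially many rows and size $N^{ck}$, up to polynomial factors, therefore gives selection with the same constant $c$.

Call a bound *polynomial* if it is polynomial in $n$, $2^k$ and $1/\eta$, or for noisy XOR in $N$, $2^k$ and $1/\rho$. In the next statement, selection must succeed with probability $2/3$.

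**Corollary 6**

*(i) Noisy XOR has solvers of polynomial size if and only if, for every $\delta$, there is a polynomial bound such that each $\delta$-positive $f(x)$ admits a program of that size solving* MINIMAL-OPTIMAL *for all $(k,\eta)$-targets.*

*(ii) Noisy XOR has a polynomial-time algorithm if and only if, for every $\delta$, one polynomial-time algorithm solves* MINIMAL-OPTIMAL *for all $\delta$-positive $f(x)$ and all priors on $(k,\eta)$-targets, given a sampler for the prior.*

**Proof** The forward implications are Theorem 5(a) and (b), since $\delta^{-k}$ is polynomial in $2^k$ for fixed $\delta$.

Conversely, the uniform distribution on bits is $1/2$-positive, and $(1+\rho\chi_A)/2$ is a $(k,\rho/2)$-target with $S^*=A$. This gives (i). For (ii), permute the columns at random, so that $A$ is uniform among the sets of its size. Run the algorithm with the corresponding prior for each size up to $k$, and keep the output with the largest correlation on fresh rows. ■

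Thus, if selection needs superpolynomial programs for even one family of $\delta$-positive distributions with $\delta$ fixed, then so does noisy XOR.

### 3.1 Related Work

The closest result is that of Feldman et al. (2009), who reduced the learning of juntas and DNF formulas under the uniform distribution to noisy parity. Beretta (2025) relates noisy parity to junta distributions, and Lange and Qiao (2025) obtain feature selection from refutation under the uniform distribution.

For other distributions, Kalai et al. (2009) treat randomly perturbed product distributions, and Chandrasekaran and Klivans (2025) treat randomly perturbed Markov random fields. There the perturbation removes the XOR obstacle. Blanc et al. (2023) lift uniform learners to distributions computed by shallow decision trees. Hirahara and Nanashima (2021) derive learning under efficiently samplable distributions from errorless average-case algorithms for all of NP. Awasthi et al. (2013) study essentially the class of Definition 1, but with membership queries. Theorem 5 uses an algorithm for a single problem, and needs no queries, no model of $f(x)$ and no access to its conditional probabilities.

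Several of our tools are known. The ideal weights are inverse probability weights (Robins et al., 2000). Turning a test into a predictor is the hybrid argument of Yao (1982), which Vadhan (2017) and Kothari and Livni (2018) used to derive learning from refutation. The descent follows Trevisan et al. (2009) and Hébert-Johnson et al. (2018). The first half of Lemma 12 is a leakage simulation (Jetchev and Pietrzak, 2014; Vadhan and Zheng, 2013). To our knowledge, the new step is to train the weights against the XOR algorithm itself, through an encoding that preserves sparse Bayes classifiers and keeps the resulting program small.

### 3.2 Connections with Uniform Bits

Until Section 3.4, $k$ and $\rho\le1/32$ are arbitrary. A *state* is a program that computes weights $w_{ia}(x_{<i})\in[\delta,1]$ for all $i,a$, and an estimate $p(x)\in[0,1]$ of the posterior. Its classifier is $h(x)=+1$ if $p(x)\ge1/2$, and $h(x)=-1$ otherwise. Define the residuals
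$$e_{ia}=w_{ia}(X_{<i})1_{\{X_i=a\}}-\delta,\qquad e_b=\big(p(X)-1_{\{Y=1\}}\big)1_{\{h(X)=b\}}\quad(b=\pm1).$$
All of them lie in $[-1,1]$.

The state turns an example into a *row of type $b$*, consisting of blocks $U_1,\dots,U_n\in\{\pm1\}^q$ and a label $V$. These are independent given $(X,Y)$. The label has mean $e_b$. To generate $U_i$, choose $a$ uniformly, give $U_{ia}$ mean $e_{ia}$, and fill the other positions with fair signs. Given $(X,Y)$, the density of $U_i$ relative to the uniform distribution is therefore
$$1+\frac1q\sum_a e_{ia}u_{ia}.\tag{1}$$

The ideal weights are
$$w^*_{ia}(x_{<i})=\frac{\delta}{P(X_i=a|x_{<i})}.$$
They lie in $[\delta,1]$ by positivity, and this is the only use we make of Definition 1. With these weights, $E[e_{ia}|X_{<i}]=0$, so $U$ is exactly uniform. The next lemma holds for any weights in $[\delta,1]$, however far from ideal.

A *conjunction* $C$ is a set of pairs $(i,a)$ with distinct indices $i$. We identify it both with a set of columns and with the event that $X_i=a$ for all $(i,a)\in C$.

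**Definition 7** *A state is balanced on $C$ if every $A\subseteq C$ has absolute correlation at most $4\rho$, for rows of both types.*

A decision tree branches at each node on the $q$ values of one feature, so its leaves are conjunctions. Every classifier on $k$ features is a tree of depth $k$.

**Lemma 8** *If a state is balanced on every leaf of a decision tree $g$ of depth at most $k$, then*
$$R(h)-R^*\le\delta^{-k}\big(R(g)-R^*+8\rho\delta^{-3k}\big).$$

**Proof** For a conjunction $C$ with $|C|\le k$, put
$$W_C=1_C\prod_{(i,a)\in C}w_{ia}=\prod_{(i,a)\in C}(e_{ia}+\delta).$$
Then $\delta^k1_C\le W_C\le1_C$. By (1), the correlation of $A\subseteq C$ equals $q^{-|A|}E[e_b\prod_{(i,a)\in A}e_{ia}]$. If the state is balanced on $C$, expanding the product gives
$$|E[e_bW_C]|\le4\rho(q+\delta)^{k}\le4\rho\delta^{-2k}.\tag{2}$$

Let $\ell_g(x)=P(Y\ne g(x)|x)$. On a leaf where $g$ has value $c$,
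$$\ell_h-\ell_g=c(2p^*-1)1_{\{h=-c\}}\le2c(p^*-p)1_{\{h=-c\}}=-2c\,E[e_{-c}|X],\tag{3}$$
because $c(2p-1)\le0$ when $h=-c$.

Let $W$ be the sum of $W_C$ over the leaves, so that $\delta^k\le W\le1$. There are at most $q^k\le\delta^{-k}$ leaves, so (2) and (3) give $E[W(\ell_h-\ell_g)]\le8\rho\delta^{-3k}$. The function $\ell^*=\min(p^*,1-p^*)$ lies below both $\ell_h$ and $\ell_g$ at every point. Hence
$$\delta^k(R(h)-R^*)\le E[W(\ell_h-\ell^*)]\le R(g)-R^*+8\rho\delta^{-3k}.\qquad■$$

### 3.3 Learning the Weights

Fix the number of rows $m$ and put $\alpha=1/\lceil8m(n+1)/\rho\rceil$. We measure progress by
$$\Phi_X=\sum_{i,a}E\big[1_{\{X_i=a\}}(w_{ia}-w^*_{ia})^2\big]\le n,\qquad\Phi_Y=E(p-p^*)^2\le1.$$
These quantities are never computed. Note that $\Phi_X$ does not depend on the target.

**Definition 9** *Fix the coins used to generate the blocks, so that each $U_j$ is a function of $x_1,\dots,x_j$. Let $d$ be a deterministic program of size $T$ with values in $\{-1,0,1\}$.*

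* *A feature probe of size $T$ at $(i,a)$ is a function $\phi(x)=d(U_1,\dots,U_{i-1})$. Its score is $E[e_{ia}\phi]$.*
* *A label probe of size $T$ is a function $\phi(x)=d(U_1,\dots,U_n)1_{\{h(x)=b\}}$. Its score is $E[(p-1_{\{Y=1\}})\phi]$.*

To *apply* a probe, we subtract $\alpha\phi$ from $w_{ia}$ or from $p$, respectively, and clip the result to its allowed interval. We start from $w_{ia}=1$ and $p=1/2$. All values then stay on a fixed rational grid, so the coins have short descriptions.

**Lemma 10** *Applying a feature probe of score at least $3\alpha/4$ lowers $\Phi_X$ by at least $\alpha^2/2$ and leaves $\Phi_Y$ unchanged. The same holds for label probes with $\Phi_X$ and $\Phi_Y$ exchanged. A probe of size $T$ adds $O(T)+\mathrm{poly}$ to the size of the state.*

**Proof** A feature probe depends only on $X_{<i}$, and $E[w^*_{ia}1_{\{X_i=a\}}|X_{<i}]=\delta$. Its score therefore equals $E[1_{\{X_i=a\}}(w_{ia}-w^*_{ia})\phi]$. The score of a label probe equals $E[(p-p^*)\phi]$. Lemma 16(a) gives the decrease in both cases.

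Store the state as the list of probes applied so far. On input $x$, go through this list in order, keeping the current values of all $w_{ia}(x_{<i})$ and of $p(x)$. Each probe needs only these stored values, its fixed coins and one call to $d$. ■

The last point is essential. No probe evaluates the earlier state at a second input, so sizes add instead of multiplying.

**Lemma 11** *Suppose a test of size $T$ has advantage at least $\rho/2$ between rows of type $b$ and uniform rows. Then a probe of size $O(T)$ and score at least $\alpha$ can be found in time $T\cdot\mathrm{poly}$, plus poly evaluations of the state. If the test ignores the label column, the probe can be taken to be a feature probe.*

**Proof** Lemma 17 gives a random program $d$ that acts on one row. On average over $d$, its means under the two row distributions differ by at least $\rho/(2m)$ in absolute value.

Count the label as block $n+1$. Let $H^i$ be a row whose first $i$ blocks are generated from $(X,Y)$ and whose remaining blocks are uniform. By (1) and conditional independence, for $1\le i\le n$,
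$$E\,d(H^i)-E\,d(H^{i-1})=\frac1q\sum_aE\big[e_{ia}\,d(H^{i-1})\,H^{i-1}_{ia}\big].$$
For $i=n+1$, the difference is $E[e_b\,d(H^n)\,V']$, where $V'$ is the label of $H^n$.

Draw $d$, draw $i$ and $a$ uniformly, and fix all coins used in $H^{i-1}$, including its uniform blocks. The factor multiplying the residual is now a function of the first $i-1$ blocks. The expectation over $(X,Y)$ is therefore the score of a probe. The differences telescope, so the mean score has absolute value at least $\rho/(2m(n+1))\ge4\alpha$. Lemma 16(b) finds the required probe.

If the test ignores the label, the last difference vanishes, and we draw $i$ from $1,\dots,n$ only. ■

---

**Algorithm 1: Balancing**

**Input:** weights $w$, and a test $D$ that accepts uniform tables with probability at least $1/2$.

1. Set $p=1/2$.
2. For $b=\pm1$, estimate within $1/16$ the probability that $D$ accepts a table of type $b$.
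3. If both estimates are at least $3/16$, return the state.
4. Otherwise, find a probe by Lemma 11, apply it, and go to step 2.

---

In step 4, some acceptance probability is below $1/4$, so $D$ has advantage at least $1/4$. By Lemma 10, there are at most $2(n+1)/\alpha^2$ iterations. If $D$ and the initial weights have size $T\cdot\mathrm{poly}$, the algorithm runs in time $T\cdot\mathrm{poly}$. On return,
$$D\text{ accepts tables of each type with probability at least }1/8.\tag{4}$$

A detector promises nothing unless $U$ is uniform, so it may accept an unbalanced state. We now show that each such mistake exposes a fault in the weights.

**Lemma 12** *Let $D$ be a detector of size $T$ that accepts tables of type $b$ with probability at least $1/8$. Suppose some $A$ with $|A|\le k$ has absolute correlation at least $3\rho$ for rows of this type. Then there is a feature probe of score at least $\alpha$ and size $T\cdot\mathrm{poly}$, where the bound depends on neither the state nor the target. Given $A$ and $b$, it can be found in time $T\cdot\mathrm{poly}$, plus poly evaluations of the state.*

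**Proof** We first imitate the label using $U$ alone. For $s:\{\pm1\}^N\to[0,1]$, let $V^s$ be a sign that equals $1$ with probability $s(U)$. We seek $s$ such that

* (A) $|E[(V^s-V)\chi_A(U)]|\le\rho$, and
* (B) $D$ has advantage at most $1/32$ between $(U,V^s)$ and $(U,V)$.

Put $s^*(u)=P(V=1|U=u)$ and start from $s=1/2$. Estimate each of the two quantities within a quarter of its bound, and stop if both estimates are at most three quarters of their bounds. Then (A) and (B) hold. Otherwise, one quantity is at least half its bound.

If it is the first, then $\phi=\pm\chi_A$ satisfies $E[(s-s^*)\phi]\ge\rho/4\ge\alpha$. If it is the second, take $d$ from Lemma 17 and put $\phi(u)=d(u,1)-d(u,-1)$. Then
$$E\,d(U,V^s)-E\,d(U,V)=E[(s-s^*)\phi].$$
The mean of this over $d$ has absolute value at least $1/(64m)\ge4\alpha$. It can be estimated by substituting $1_{\{V=1\}}$ for $s^*$, so Lemma 16(b) finds $\phi$ with $E[(s-s^*)\phi]\ge\alpha$.

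In either case, update $s$ by Lemma 16(a). Since $E(s-s^*)^2\le1$, there are at most $2/\alpha^2$ updates. Each $\phi$ has size $O(T)$, because the other rows of its table are stored constants. Thus the final $s$ has size $T\cdot\mathrm{poly}$.

Now consider the correlation of $A$ when $s$ labels a *uniform* vector. There are two cases.

If its absolute value is at least $\rho$, the detector accepts such tables with probability at most $1/16$. By (B), it accepts tables of rows $(U,V^s)$ with probability at least $3/32$. The test that relabels all rows by $s$ and then runs $D$ has advantage at least $1/32\ge\rho/2$.

If its absolute value is below $\rho$, we use (A), which gives $|E[V^s\chi_A(U)]|\ge2\rho$. The test that relabels the first row by $s$ and accepts when $V^s\chi_A=1$ has advantage at least $\rho/2$.

Both tests ignore the given labels, so Lemma 11 supplies a feature probe. ■

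### 3.4 Proof of Theorem 5

**From balance to selection.** It suffices to produce a state balanced on all conjunctions over $S^*$. Indeed, Lemma 8 with $g=g^*$ then gives a classifier $h_0$ with $R(h_0)\le R^*+\eta/4$.

Repeat the construction for each $i$, with $X_i$ replaced by an independent uniform value after the label is drawn. The new feature distribution is again $\delta$-positive. Call the resulting classifier $h_i$, and measure its risk on the modified data.

If $X_i\notin S^*$, then $g^*$ is still optimal, so $R(h_i)\le R^*+\eta/4$. If $X_i\in S^*$, then $R(h_i)\ge R^*+\eta$ by Definition 2. Estimate all risks within $\eta/16$, and select $X_i$ when the estimate for $h_i$ exceeds that for $h_0$ by more than $\eta/2$. This is the backward elimination of Nilsson et al. (2007), and it returns $S^*$.

We divide the failure probability among the $n+1$ runs and the risk estimates, and describe one run below. In (a) and (b), we first convert the solver into a detector $D$ by Lemma 18, and define $\alpha$ from the number of rows of $D$. This costs only polynomial factors.

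**Part (a).** Let $T'=T\cdot\mathrm{poly}$ bound the sizes of the probes obtained from $D$ by Lemmas 11 and 12. Scores of feature probes depend only on $f(x)$ and the weights. For given weights, there are at most $2^{T\cdot\mathrm{poly}}$ feature probes of size $T'$. Hence $T\cdot\mathrm{poly}$ fresh unlabeled examples estimate all their scores within $\alpha/8$.

The preprocessing searches these probes exhaustively. While some estimate is at least $7\alpha/8$, it applies that probe and estimates the scores again. By Lemma 10, it stops after at most $2n/\alpha^2$ steps. The weights then have size $T\cdot\mathrm{poly}$, and
$$\text{every feature probe of size }T'\text{ has score below }\alpha.\tag{5}$$

The output program runs Algorithm 1 from these weights. Take any target. By (5), the algorithm applies only label probes, so the weights do not change. Suppose the final state were unbalanced on some conjunction of length at most $k$. Then (4) and Lemma 12 would give a feature probe contradicting (5). The state is therefore balanced on all such conjunctions.

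**Part (b).** A *trial* takes the current weights and proceeds as follows.

1. Draw a target from the sampler and use it to label unlabeled examples.
2. Run Algorithm 1 on these data.
3. For both row types, estimate within $\rho/2$ the correlations of all conjunctions over the sampled set $S^*$. There are at most $(q+1)^k\le1/\rho$ of them.
4. If some estimate has absolute value at least $7\rho/2$, apply the feature probe of Lemma 12.

The weights are carried over to the next trial. Call a trial *bad* if the state after step 2 is unbalanced on some conjunction over its $S^*$. A bad trial triggers step 4, which lowers $\Phi_X$ by at least $\alpha^2/2$. No step raises $\Phi_X$. Any sequence of trials therefore contains at most $K=2n/\alpha^2$ bad ones.

Put $L=\lceil2K/\beta\rceil$ and draw $J$ uniformly from $1,\dots,L$. Run $J-1$ trials, and then run Algorithm 1 on the real labeled data.

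The true target is an independent draw from the prior. The true target and the final state thus have the same joint law as the target and the state after step 2 of trial $J$, in a sequence of $L$ trials. Choose sample sizes so that all estimates and searches in such a sequence succeed with probability $1-\beta/2$. The failure probability is then at most $K/L+\beta/2\le\beta$. By Lemma 10, the state has size at most $LT\cdot\mathrm{poly}$ throughout, which gives the time bound.

**Part (c).** Run Algorithm 1 with the certifier as $D$. Suppose that on return some $A$ with $|A|\le k$ has absolute correlation at least $2\rho$ for some row type. By Hoeffding's inequality, its absolute correlation in a table is below $\rho$ with probability at most $e^{-m\rho^2/2}\le e^{-4}$. The certifier then accepts with probability at most $1/16+e^{-4}<1/8$, contradicting (4). So the state is balanced on every conjunction of length at most $k$. ■

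### 3.5 Logical Targets

The proofs of (a) and (c) give balance on all conjunctions of length at most $k$, for any $k$ and any $\rho\le1/32$. This also carries the DNF reduction of Feldman et al. (2009) to dependent features. The last step is in the style of Kalai et al. (2009).

**Corollary 13** *Fix $\delta$. Let $f(x)$ be $\delta$-positive, and let $Y=1$ exactly on a union of $s$ conjunctions. If noisy XOR has polynomial-time certifiers, a classifier of risk at most $\varepsilon$ can be learned in time polynomial in $n$, $s$ and $1/\varepsilon$. If it has polynomial-time solvers, the same holds after label-free preprocessing.*

**Proof** Take $k=\lceil\delta^{-1}\ln(8s/\varepsilon)\rceil$ and $\rho=\varepsilon\delta^{3k}/(96s)$, and obtain a balanced state. A term longer than $k$ has probability at most $(1-\delta)^k\le\varepsilon/(8s)$. On any other term $C$ we have $p^*=1$, so summing (2) over $b$ gives $E[1_C(1-p)]\le8\rho\delta^{-3k}$. Balance on the empty conjunction gives $|E(p-p^*)|\le8\rho$.

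Since $p^*\in\{0,1\}$, we have $|p-p^*|=(p-p^*)+2p^*(1-p)$. Hence
$$R(h)\le2E|p-p^*|\le16\rho+\varepsilon/2+32s\rho\delta^{-3k}\le\varepsilon.$$
Both $2^k$ and $1/\rho$ are polynomial in $s/\varepsilon$. ■

## 4. The All-Relevant Problem

Lemma 8 works because the Bayes classifier is optimal at every point, and so remains optimal under reweighting. Relevance has no such invariance. We now show that positivity does not simplify ALL-RELEVANT. Features are binary in this section.

**Definition 14** *The* ALL-RELEVANT *problem of order $k$ and strength $\eta$ is to output, with probability at least $1-\beta$, a set $\hat S$ with*
$$\{X_i:r_k(i)\ge\eta\}\subseteq\hat S\subseteq S^A.$$

For $k=n-1$ and sufficiently small $\eta$, this forces $\hat S=S^A$.

A *$k$-junta* is a classifier that depends on at most $k$ features. An *agnostic learner* for $k$-juntas receives examples from an arbitrary distribution. With probability at least $1-\beta$, it returns a classifier of any form whose risk is at most $\varepsilon$ above that of the best $k$-junta. Polynomial time now means polynomial in $n$, $2^k$, $\log(1/\beta)$ and $1/\eta$ or $1/\varepsilon$.

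**Theorem 15** *For binary features, the following are equivalent.*

1. ALL-RELEVANT *of order $k$ is solvable in polynomial time for all distributions.*
2. *It is solvable in polynomial time for the $1/4$-positive distributions with $5/8\le p^*\le7/8$.*
3. *There is a polynomial-time agnostic learner for $k$-juntas.*

For the distributions in statement 2, $S^*$ is empty, so MINIMAL-OPTIMAL is trivial.

**Proof** Clearly 1 implies 2.

*2 implies 3.* Let $(X,Y)$ be arbitrary. We maintain $p$, $h$ and $e_b$ as in Section 3.2, without weights. From each example, build an artificial one as follows. Let $U$ be $X$ with each bit flipped independently with probability $1/4$. Let $V$ be a sign of mean $e_b$, and let $U_0$ be an independent fair sign. The new features are $(U_0,U)$, and the new label equals $1$ with probability $3/4+U_0V/8$.

This distribution belongs to the class in statement 2. Conditioning on the features $U_j$, $j\in A$, where $|A|\le k$, shows that $U_0$ has strength at least
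$$\tfrac18\big|E[V\chi_A(U)]\big|\ge2^{-k-3}\big|E[e_b\chi_A(X)]\big|.\tag{6}$$
If $V$ is replaced by a fair sign, the distribution stays in the class and $U_0$ becomes irrelevant.

Run the assumed algorithm with $\eta=\varepsilon4^{-k}/16$ and failure probability $1/16$, using $m$ examples. For each $b$, estimate within $1/8$ the probability that it selects $U_0$.

Suppose some estimate is at least $1/2$. The true probability is then at least $3/8$. The algorithm therefore gives a test with advantage at least $1/4$ between rows $(U,V)$ and the same rows with fair labels. Take $d$ from Lemma 17, fix the flips at random, and put
$$\phi(x)=\tfrac12\big(d(U,1)-d(U,-1)\big)1_{\{h(x)=b\}}.$$
The mean of $E[(p-p^*)\phi]$ has absolute value at least $1/(4m)$. Lemma 16 with $\alpha=1/(16m)$ lets us lower $\Phi_Y$ by at least $\alpha^2/2$. This can happen at most $2/\alpha^2$ times, and sizes add as in Lemma 10.

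Eventually both estimates are below $1/2$. Then $U_0$ has strength below $\eta$ for both $b$, and (6) gives $|E[e_b\chi_A(X)]|\le\varepsilon2^{-k-1}$ for all $|A|\le k$. The indicator of a conjunction is an average of signed parities of its variables, so $|E[e_b1_C]|\le\varepsilon2^{-k-1}$ for $|C|\le k$. Summing (3) over the leaves of any $k$-junta $g$ yields $R(h)\le R(g)+\varepsilon$.

*3 implies 1.* Fix $i$. From two independent examples $(X,Y)$ and $(X',Y')$, form the features
$$G_{ja}=1_{\{X_j=X'_j=a\}}\qquad(j\ne i,\ a=\pm1),$$
and a sign $V$ with mean
$$\big(1_{\{Y=1\}}-1_{\{Y'=1\}}\big)\big(1_{\{X_i=1\}}-1_{\{X'_i=1\}}\big).$$
For a conjunction $C$ over $R_i$, put $G_C=\prod_{(j,a)\in C}G_{ja}$. Let $\gamma_C$ be the covariance of $1_{\{Y=1\}}$ and $1_{\{X_i=1\}}$ given $C$, taken as zero if $P(C)=0$. Independence of the two examples gives
$$E[VG_C]=2P(C)^2\gamma_C.\tag{7}$$

If $X_i$ is irrelevant, every $\gamma_C$ vanishes. The monomials $G_C$ span all functions of $G$, since any monomial containing both $G_{j,+1}$ and $G_{j,-1}$ is zero. Hence $E[V|G]=0$, and every classifier of $V$ from $G$ has risk exactly $1/2$.

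If $r_k(i)\ge\eta$, take a set $S$ attaining the maximum. The strength equals $2\sum_CP(C)|\gamma_C|$, where $C$ ranges over the assignments to $S$. Some $C$ therefore has $P(C)|\gamma_C|\ge\lambda:=\eta2^{-k-1}$, and in particular $P(C)\ge\lambda$. By (7), $|E[VG_C]|\ge2\lambda^2$. Since $G_C$ is the average of the classifiers $2G_C-1$ and $1$, some $k$-junta of $G$ has risk at most $1/2-\lambda^2$.

Run the agnostic learner with $\varepsilon=\lambda^2/4$, and estimate the risk of its output within $\lambda^2/8$. Select $X_i$ if the estimate is below $1/2-\lambda^2/2$. Doing this for each $i$ solves the problem. ■

An agnostic learner combined with backward elimination also solves MINIMAL-OPTIMAL. For binary features, a polynomial algorithm for ALL-RELEVANT on positive distributions would therefore give one for MINIMAL-OPTIMAL, for every $(k,\eta)$-target and without preprocessing.

### 4.1 Related Work

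Nilsson et al. (2007) showed that a feature can be relevant through exactly one conditioning set, which rules out a short search among such sets. Practical methods either use heuristic importance scores (Kursa and Rudnicki, 2010) or search all small conditioning sets (Mnich and Rudnicki, 2017). Theorem 15 concerns arbitrary algorithms. Its first reduction follows the refutation argument of Kothari and Livni (2018). Identity (7) is the classical expression of a covariance through two independent copies.

## 5. Conclusion

We have shown what positivity contributes to discrete feature selection when examples are counted. For MINIMAL-OPTIMAL with few optimal features and a known risk gap, it reduces arbitrary unknown dependence to independent uniform bits. With label-free preprocessing, or for targets drawn from a known prior, the problem is polynomial exactly when noisy XOR is. For ALL-RELEVANT with binary features, positivity contributes nothing, and the problem is equivalent to distribution-free agnostic learning.

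One gap remains. We have not shown that a solver alone suffices for every target without preprocessing. In that setting, Theorem 5(c) and the argument of Corollary 6 place MINIMAL-OPTIMAL between solving and certifying noisy XOR. We do not know whether those two tasks are equivalent.

## Appendix A. Lemmas

**Lemma 16** *Let $F$ and $F^*$ be random variables with values in a closed interval $I\subseteq[0,1]$. Let $\kappa\in\{0,1\}$ and $\phi\in[-1,1]$ be random variables, and call $E[\kappa(F-F^*)\phi]$ the score of $\phi$.*

*(a) If the score is at least $3\alpha/4$, then replacing $F$ by $F-\alpha\phi$, clipped to $I$, lowers $E[\kappa(F-F^*)^2]$ by at least $\alpha^2/2$.*

*(b) Suppose candidates can be drawn at random with mean absolute score at least $4\alpha$, and their scores can be estimated by sampling. Then with probability $1-\beta$, $O(\alpha^{-1}\log(1/\beta))$ draws yield a candidate whose score, after a possible change of sign, is at least $\alpha$.*

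**Proof** Clipping does not increase the distance to $F^*$. Expanding the square shows a decrease of at least $2\alpha(3\alpha/4)-\alpha^2=\alpha^2/2$.

For (b), scores lie in $[-1,1]$, so a draw has absolute score at least $2\alpha$ with probability at least $2\alpha$. Estimate each score within $\alpha/2$, and keep a candidate whose estimate has absolute value at least $3\alpha/2$. ■

**Lemma 17** *Let a test $D$ of size $T$ accept with probabilities $\pi_P$ and $\pi_Q$ when its $m$ rows are drawn independently from $P$ and from $Q$, respectively. Draw $r$ uniformly from $1,\dots,m$. Fill the rows before $r$ from $P$ and those after $r$ from $Q$, and fix the coins of $D$ at random. Let $d\in\{0,1\}$ be the outcome as a function of row $r$. Then $d$ has size $O(T)$, and the mean of $E_Pd-E_Qd$ is $(\pi_P-\pi_Q)/m$.*

**Proof** Let $\pi_r$ be the acceptance probability when the first $r$ rows come from $P$ and the rest from $Q$. Given $r$, the mean is $\pi_r-\pi_{r-1}$, and these differences telescope. The other rows are stored as constants, so the cost of generating them does not enter the size of $d$. ■

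The last lemma is a form of the reduction of Feldman et al. (2009). We include a proof to keep the paper self-contained.

**Lemma 18** *A solver of size $T$ with $m$ rows yields a detector with the same parameters, of size $T\cdot\mathrm{poly}$ and with a number of rows polynomial in $m$ and $1/\rho$.*

**Proof** Choose $t$ with $16m^2\le2^t<32m^2$. In one attempt, draw uniform vectors $z_1,\dots,z_t\in\{\pm1\}^N$, fair signs $\sigma_1,\dots,\sigma_t$, and a uniform multiple $\lambda$ of $1/(4m)$ in $[-1,1]$. For each of $m$ fresh rows, independently draw a uniform subset $J\subseteq\{1,\dots,t\}$ and a sign $\xi$ of mean $\lambda$. Replace the row by
$$\Big(u\prod_{j\in J}z_j,\ \ v\,\xi\prod_{j\in J}\sigma_j\Big),$$
with vectors multiplied coordinatewise. Run the solver on the new rows.

Suppose $U$ is uniform and $E[V|U]=\sum_Bc_B\chi_B(U)$, with $|c_A|\ge\rho$ for some $|A|\le k$. The new $U$ is uniform, and the new label has conditional mean $\lambda\sum c_B\chi_B$. Here the sum runs over those $B$ with $\chi_B(z_j)=\sigma_j$ for all $j$.

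With probability at least $2^{-t}/(9m)$, the set $A$ is in this sum and $|\lambda c_A-\rho|\le1/(4m)$. Given this event, each $B\ne A$ is in the sum with probability $2^{-t}$. Since $\sum_Bc_B^2\le1$, the expected $L_1$ distance between the new conditional mean and $\rho\chi_A$ is at most
$$1/(4m)+2^{-t/2}\le1/(2m).$$
The table is thus within expected total variation distance $1/4$ of a true noisy XOR table. One attempt therefore returns $A$ with probability at least $2^{-t}/(36m)$.

Make $144m2^t$ attempts, so that $A$ is missed with probability at most $e^{-4}<1/32$. On fresh rows, estimate the correlations of all returned sets within $\rho/3$, with total failure probability at most $1/32$. Reject if some estimate has absolute value at least $\rho/2$. A uniform table is accepted with probability at least $31/32$, and a table from the distribution above with probability at most $1/16$. ■
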